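# The Total Variation Distance Between an Ising Model and a Product Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of estimating the total variation (TV) distance between a product distribution and an Ising model of bounded spectral norm. First, we give an FPRAS for the distance to the uniform distribution, although the partition functions of these models are NP-hard to approximate. More generally, against $n$ independent spins of bias at most $\alpha\in[1/n,1/2]$, relative error $\varepsilon$ takes time $\mathrm{poly}(n)\,(2/\varepsilon)^{O(\log n/\log(1/\alpha))}$. Second, we show that this exponent is optimal up to a constant factor under the randomized Exponential Time Hypothesis. In particular, fair coins admit an FPRAS and coins with a small fixed bias do not.

## 1 Introduction

For distributions $P,Q$ on a finite set, the total variation distance and the *overlap* are
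$$d_{\rm TV}(P,Q):=\tfrac12\sum_x|P(x)-Q(x)|,\qquad \mathrm{ov}(P,Q):=\sum_x\min(P(x),Q(x))=1-d_{\rm TV}(P,Q).$$
The cost of estimating them depends on how $P$ and $Q$ are described. A fully polynomial-time randomized approximation scheme (FPRAS) for the distance exists for two product distributions [FGJW23], and even for two mixtures of them [BCFM26]. For two Ising models there is none unless $\mathsf{NP}\subseteq\mathsf{RP}$ [BGM+24].

The known algorithms for Ising models need tractability of, or samples from, both distributions. [FLY25] reduce the problem to sampling and approximate counting, under a lower bound on the marginals. [LY26] give deterministic schemes in the Lee–Yang and correlation-decay regimes. [BGMV20] give additive estimates, including for the distance to the uniform distribution, when samples from the model are supplied.

The paper [BGM+24] treats product distributions and Ising models separately. Its reduction compares an intractable Ising model with a modified copy of itself. We ask what happens when the two families meet: *given only the parameters of an Ising model, can one estimate its distance from a sequence of independent coins, and does it matter whether the coins are fair?*

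### 1.1 Approximating the Distance to a Product Distribution

An Ising model on $\{-1,1\}^n$, $n\ge2$, is a distribution
$$P(x)=Z(J,h)^{-1}\exp\left(\tfrac12x^\top Jx+h\cdot x\right),$$
where $J$ is symmetric with zero diagonal. The graph, the signs of the interactions and the field $h$ are arbitrary. Let $Q_m$ be the product distribution with mean vector $m$. We compare $P$ with $Q=Q_a$, where all $|a_i|\le1/2$, and put
$$\alpha:=\max\left(1/n,\ \max_i|a_i|\right),\qquad \tau:=\frac{\log n}{\log(1/\alpha)}\ge1 .$$

**Theorem 1.** *There is a randomized algorithm that, given $Q$, $\varepsilon\in(0,1)$, $\Lambda\ge1$ and an Ising model $P$ with spectral norm $\|J\|\le\Lambda$, estimates $d_{\rm TV}(P,Q)$ within a factor $1+\varepsilon$ in time $\mathrm{poly}(n)\,(2/\varepsilon)^{O(\Lambda^8\tau)}$.*

For every fixed $\Lambda$, this is an FPRAS when $Q$ is uniform or has bias $n^{-\Omega(1)}$. By contrast, approximating $Z(J,h)$ is NP-hard as soon as the spectral width of $J$ exceeds $1$ by a constant [GKK24], or even by $n^{-1/2+\Omega(1)}$ [GŠV26]. The norm bound can be removed at the price of a worse dependence on $\varepsilon$.

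**Theorem 2.** *For an arbitrary Ising model $P$, the same estimate can be computed in time $\mathrm{poly}(n)\,2^{\tau\cdot\mathrm{poly}(1/\varepsilon)}$.*

If the overlap is below $\varepsilon$, the answer $1$ is accurate. Otherwise we show that, after fixing $O_\Lambda(\log(2/\varepsilon))$ spins and shifting the diagonal of $J$, only $O_\Lambda(\log(2/\varepsilon)/\log(1/\alpha))$ eigenvalues exceed $1-\alpha^2$. A convex program finds the shift. Those few directions can be enumerated, and the mean-field approximation handles the rest.

Enumerating outlying directions and centering at a fixed point are ideas of [KLR22]. Their running time has the number of outliers in the exponent of $n$. Without our shift, that number can be of order $\log(1/\varepsilon)$ even for uniform $Q$. Log-determinant bounds on the mean-field error appear in [Eld20]. Our analysis of the convex program adapts Gaussian rounding for the $\ell_p$ Grothendieck problem [KNS10]. We sharpen crude estimates by the method of [SJ89], and treat small distances as in [FLY25].

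### 1.2 Hardness for Biased Product Distributions

The randomized Exponential Time Hypothesis (rETH) states that, for some $c>0$, no bounded-error algorithm solves $n$-variable 3-SAT in time $O(2^{cn})$.

**Theorem 3.** *Assume rETH. Let $\alpha(n)\in[1/n,1/2]$ be computable in time $\mathrm{poly}(n)$, with $\tau(n)\to\infty$, and let all means of $Q$ equal $\alpha(n)$. No randomized algorithm estimates $d_{\rm TV}(P,Q)$ to additive error $\varepsilon$, for all $P$ with $\|J\|\le2$, in time $\mathrm{poly}(n)\,(2/\varepsilon)^{o(\tau(n))}$. If $\alpha$ is constant, time $F(\varepsilon)\,\mathrm{poly}(n)$ is also impossible, for every function $F$.*

A biased spin has smaller variance than a fair one. The same interactions can therefore be subcritical near $Q$ and supercritical in a distant phase. We hide a clique instance in that phase.

### 1.3 Paper Organization

Section 2 collects tools. Theorems 1 and 2 are proved in Section 3, and Theorem 3 in Section 4. Section 5 lists what remains open.

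## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Inputs are rational, and $\mathrm{poly}(n)$ includes their bit length. We describe algorithms in exact arithmetic, since each step tolerates exponentially small errors. Success probabilities are at least $2/3$ and are amplified by taking medians.

With $z:=x-a$ and $b:=h+Ja-\operatorname{artanh}a$, we have
$$P(x)\propto Q(x)e^{g(x)},\qquad g:=\tfrac12z^\top Jz+b\cdot z,\qquad \mathbb E_Qg=0 .$$
Hence $\mathrm{KL}(Q\|P)=\log\mathbb E_Qe^g$, and the Gibbs variational principle gives
$$\mathrm{KL}(Q\|P)\ge\mathbb E_\nu g-\mathrm{KL}(\nu\|Q)\quad\text{for every distribution }\nu. \tag{1}$$

Let $p$ be a polynomial of degree at most two in independent spins with means in $[-\frac12,\frac12]$. Hypercontractivity [O'D14, Chapters 9–10] and the Paley–Zygmund inequality give
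$$\mathbb Ep^4\le C(\mathbb Ep^2)^2,\qquad \Pr\left[p^2\ge\tfrac14\mathbb Ep^2\right]\ge c. \tag{2}$$

Let $\mathrm{kl}(t\|m)$ be the KL divergence between spins of means $t$ and $m$. By Taylor's formula,
$$\mathrm{kl}(m+\delta\|m)=\delta^2\int_0^1\frac{1-u}{1-(m+u\delta)^2}\,du .$$
Using $1/(1-t^2)\ge1+t^2$ and minimizing over $m$ gives Kullback's refinement of Pinsker's inequality,
$$\mathrm{kl}(m+\delta\|m)\ge\delta^2/2+\delta^4/36. \tag{3}$$
For $|m|\le\frac12$ and $|\delta|\le\frac14$, the bound $1/(1-t^2)\le1+3t^2$ on $|t|\le\frac34$ gives
$$\mathrm{kl}(m+\delta\|m)\le(\tfrac12+3m^2)\delta^2+\tfrac12\delta^4\le2\delta^2. \tag{4}$$

**Observation 4.** *For every set $S$ of spins, there is an assignment $x_S$ such that the conditional distributions $P',Q'$ satisfy $\mathrm{ov}(P',Q')\ge\mathrm{ov}(P,Q)/2$.*

*Proof.* We have $\mathrm{ov}(P,Q)\le\sum_{x_S}\max(P(x_S),Q(x_S))\,\mathrm{ov}(P(\cdot|x_S),Q')$, and these weights sum to at most $2$. ∎

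**Proposition 5.** *Let $J$ have zero diagonal and let $D\succeq0$ be diagonal. Suppose that all eigenvalues $\lambda_j$ of $M:=J-D$ are below $1$. For all $b\in\mathbb R^n$ and $m\in[-1,1]^n$, with $z=x-m$,*
$$\log\mathbb E_{Q_m}e^{z^\top Jz/2+b\cdot z}\le\tfrac94\|D\|_F^2+\tfrac12\sum_j\Big(\log\frac1{1-\lambda_j}-\lambda_j\Big)+\tfrac12b^\top(I-M)^{-1}b .$$
*In particular, if $\|J\|\le1/2$, the left side is at most $\|J\|_F^2+|b|^2$.*

*Proof.* By (3) and the inequality $\delta^4/36\ge D_{ii}\delta^2/2-9D_{ii}^2/4$,
$$\log\mathbb Ee^{tz_i}=\max_\delta\big(t\delta-\mathrm{kl}(m_i+\delta\|m_i)\big)\le\frac{t^2}{2(1+D_{ii})}+\frac94D_{ii}^2 .$$
The exponent $z^\top Jz/2+b\cdot z$ is affine in each $z_i$. So we may replace the $z_i$, one at a time, by centered Gaussians of variance $1/(1+D_{ii})$, at total cost $\frac94\|D\|_F^2$. The resulting integral equals
$$\det(I+D)^{1/2}\det(I-M)^{-1/2}e^{b^\top(I-M)^{-1}b/2},$$
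and $\log\det(I+D)\le\operatorname{tr}D=-\operatorname{tr}M$. For the last claim, take $D=0$ and use $\log\frac1{1-\lambda}-\lambda\le\lambda^2$ for $\lambda\le\frac12$. ∎

## 3 Approximating the Distance to a Product Distribution

When we pass to a subset of the spins, $n$, $\alpha$ and $\tau$ keep their original values.

### 3.1 Reducing Relative Error to Additive Error

**Proposition 6.** *Let $P$ be any Ising model and $V:=\|J\|_F^2+|b|^2$. Then $d_{\rm TV}(P,Q)\ge c\min(\sqrt V,1)$. There is an FPRAS for instances with $V\le1/64$.*

*Proof.* Orthogonality gives $V/4\le\mathbb E_Qg^2\le V$. Apply (2) to $g(x)-g(x')$ for independent $x,x'\sim Q$. It follows that $|\log(P/Q)|\ge\sqrt V/6$ with $Q$-probability at least $c$, which proves the lower bound.

Let $V\le1/64$ and $Y:=e^g-1$. Proposition 5 gives $\mathbb Ee^{\pm4g}\le e^{1/4}$. By (2) and Cauchy–Schwarz, $\mathbb EY^2\le\mathbb E[g^2e^{2|g|}]\le CV$. Also $\mathbb EY\ge0$ and
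$$d_{\rm TV}(P,Q)=\frac{\mathbb E|Y-\mathbb EY|}{2(1+\mathbb EY)} .$$
With $O(\varepsilon^{-2})$ samples from $Q$, we estimate $\mathbb EY$ and then the numerator to within a small multiple of $\varepsilon\sqrt V$. ∎

### 3.2 From Overlap to KL Divergence

Put $L:=1+\log(1/\varepsilon)$ and $k:=\lceil32(L+1)\rceil$. Let $S$ consist of the $k$ spins with the largest $|b_i|$, or of all spins if there are at most $k$.

**Proposition 7.** *Suppose that $\|J\|\le\Lambda$ and $\mathrm{ov}(P,Q)\ge\varepsilon$. Let $J'$ be the restriction of $J$ to the complement of $S$. For some assignment to $S$, the conditional distributions satisfy*
$$\|J'\|_F^2+\mathrm{KL}(Q'\|P')\le C\Lambda^6L .$$

*Proof.* We first show that $|b_i|<32\Lambda$ outside $S$. Otherwise $|S|=k$ and $|b_i|\ge32\Lambda$ throughout $S$. Let $x^+$ be obtained from $x$ by setting $x_i=\operatorname{sign}b_i$ on $S$. The difference $w=x^+-x$ has $2^k$ possible values, each with $|w|^2\le4k$.

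Let $\mathcal G$ be the event that $x^+$ and $x$ differ in at least $k/8$ places and that $w^\top Jz\ge-4\Lambda k$ for all $2^k$ values of $w$. Hoeffding's inequality gives $Q(\mathcal G^c)\le e^{-k/32}+2^ke^{-2k}$. On $\mathcal G$,
$$g(x^+)-g(x)=b\cdot w+w^\top Jz+\tfrac12w^\top Jw\ge(8-4-2)\Lambda k\ge2k .$$
Thus $P(x)\le e^{-2k}Q(x)P(x^+)/Q(x^+)$. The points with a given $x^+$ have total $Q$-mass at most $4^kQ(x^+)$, so $P(\mathcal G)\le(4/e^2)^k$. Hence $\mathrm{ov}(P,Q)\le P(\mathcal G)+Q(\mathcal G^c)\le3e^{-k/32}<\varepsilon$, a contradiction.

Now choose $x_S$ by Observation 4, so that $\mathrm{ov}(P',Q')\ge e^{-L}$. On the remaining spins, $P'\propto Q'e^{g'}$, where
$$g'=\tfrac12z^\top J'z+b'\cdot z,\qquad b'=b_{S^c}+r,\qquad |r|\le2\Lambda\sqrt k .$$
Put $V:=\|J'\|_F^2+|b'|^2$ and $K:=\mathrm{KL}(Q'\|P')$. For $0<s\le1/(2\Lambda)$, Proposition 5 gives
$$e^{-L}\le\sum_xP'(x)^sQ'(x)^{1-s}=e^{-sK}\,\mathbb E_{Q'}e^{sg'}\le e^{-sK+s^2V}.$$
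Therefore
$$K\le sV+L/s. \tag{5}$$

For a reverse bound, split the remaining spins into sets $A,B$, and put $\phi:=b'_B+J_{BA}z_A$. Averaging over random splits shows that one of them has $\sum_{i\in B}\mathbb E\phi_i^2\ge V/6$.

Define $\nu$ by drawing $x_A$ from $Q'$ and then drawing the spins of $B$ independently with means $a_i+\delta_i$. Here $8\Lambda\delta_i$ is $\phi_i$ clipped to $[-1,1]$. By (1), (4) and (2),
$$K\ge\mathbb E\big[\phi\cdot\delta-(\tfrac\Lambda2+2)|\delta|^2\big]\ge\frac1{16\Lambda}\sum_i\mathbb E\min(\phi_i^2,1)\ge\frac c\Lambda\sum_i\min(\mathbb E\phi_i^2,1).$$
Since $\mathbb E\phi_i^2\le C\Lambda^2+2r_i^2$, we have $\mathbb E\phi_i^2\le C\Lambda^2\min(\mathbb E\phi_i^2,1)+2r_i^2$. Summing gives $V\le C_1(\Lambda^3K+\Lambda^2L)$ for an absolute constant $C_1\ge1$. Taking $s=1/(2C_1\Lambda^3)$ in (5) yields $V\le C\Lambda^6L$ and $K\le C\Lambda^3L$. ∎

### 3.3 From KL Divergence to a Diagonal Shift

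Put $\eta:=\alpha^2\le1/4$. Let $f(\lambda):=0$ for $\lambda\le\frac12$, and otherwise let
$$f(\lambda):=\int_{1/2}^\lambda\Big(\frac1{\max(1-t,\eta)}-2\Big)dt .$$
Let $\omega(t):=t^2/2$ for $|t|\le1$, and $\omega(t):=|t|-\frac12$ otherwise. Both functions are nonnegative, convex and continuously differentiable. The same is therefore true of the following function of a diagonal matrix $D$:
$$\Psi_J(D):=\sum_i\omega(D_{ii})+\operatorname{tr}f(J-D).$$

**Proposition 8.** *If $\|J\|\le\Lambda$, then some diagonal $D\succeq0$ satisfies $\Psi_J(D)\le C\Lambda\big(\mathrm{KL}(Q\|P)+\|J\|_F^2\big)$.*

*Proof.* The function $\Psi_J$ is coercive, so it has a minimizer $D$. Put $M:=J-D$ and $X:=f'(M)\succeq0$. Stationarity says that $X_{ii}=\omega'(D_{ii})$. Hence $D\succeq0$ and $X_{ii}=\min(D_{ii},1)$.

Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $M$ above $\frac12$, and let $s_j:=f'(\lambda_j)$. Since $M\preceq J$, we have $r\le4\|J\|_F^2$ and $\lambda_j\le\Lambda$. Also $\eta s_j\le1$ and $(1-\lambda_j)s_j\le1$. Set $\rho:=1/(100\Lambda)$ and
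$$A:=\sum_j(\lambda_j-1)_+s_j,\qquad B:=\sum_j(\log\rho s_j)_+,\qquad \Delta:=\sum_iD_{ii}X_{ii}.$$
We bound these three sums using one test distribution in (1).

Draw $y\sim N(0,\rho X)$. Let $\delta$ be $y$ clipped coordinatewise to $[-\frac14,\frac14]$, and let $v:=y-\delta$. Draw $x\sim Q_{a+\delta}$, and call its marginal law $\nu$. We have $|v_i|\le y_i^2$ and $v_iy_i\le4y_i^4$, so
$$\mathbb E|v|^2\le\sum_i\mathbb Ey_i^4\le3\rho^2\Delta,\qquad \mathbb E\,v^\top Dy\le12\rho^2\Delta. \tag{6}$$
By symmetry $\mathbb E\delta=0$, so $\mathbb E_\nu g=\frac12\mathbb E\,\delta^\top J\delta$. Moreover, $\mathrm{KL}(\nu\|Q)=\mathbb E\,\mathrm{KL}(Q_{a+\delta}\|Q)-\mathcal I(x;y)$, where $\mathcal I$ is mutual information. Since $\alpha^2\mathbb E|y|^2\le\rho r$, inequalities (1), (4) and (6) give
$$\mathrm{KL}(Q\|P)\ge\tfrac12\mathbb E\,\delta^\top(J-I)\delta-3\rho r-\tfrac32\rho^2\Delta+\mathcal I(x;y). \tag{7}$$

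**The quadratic term.** Expanding $\delta=y-v$ and using $\|J-I\|\le2\Lambda$,
$$\delta^\top(J-I)\delta\ge y^\top(M-I+D)y-\frac{|(M-I)y|^2}{2\Lambda}-4\Lambda|v|^2-2v^\top Dy .$$
The first term has mean at least $\rho(A-r+\Delta)$. Also $\mathbb E|(M-I)y|^2=\rho\sum_j(\lambda_j-1)^2s_j\le\rho(r+\Lambda A)$. With (6),
$$\mathbb E\,\delta^\top(J-I)\delta\ge\rho(\tfrac12A+\Delta-\tfrac32r)-36\Lambda\rho^2\Delta. \tag{8}$$

**The information term.** Let $\Pi$ project onto the eigenvectors with $\rho s_j>1$, and let $r'$ be its rank. Given $y$, the vector $z-\delta$ is centered with covariance at most $I$. Thus $\mathbb E|\Pi(y-z)|^2\le\mathbb E|v|^2+r'$. Write $\mathcal H$ for differential entropy on the range of $\Pi$. Comparison with the standard Gaussian density gives
$$\mathcal H(\Pi y\mid x)\le\mathcal H(\Pi(y-z))\le\tfrac{r'}2\log(2\pi e)+\tfrac12\mathbb E|v|^2 .$$
On the other hand, $\mathcal H(\Pi y)=\frac{r'}2\log(2\pi e)+\frac12B$. Hence $\mathcal I(x;y)\ge\frac12B-\frac32\rho^2\Delta$.

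**Conclusion.** Substitute this bound and (8) into (7). Since $21\Lambda\rho\le\frac14$,
$$\mathrm{KL}(Q\|P)+4\rho r\ge\tfrac\rho4(A+\Delta)+\tfrac12B .$$
Finally, $\sum_i\omega(D_{ii})\le\Delta$, and the definition of $f$ gives
$$f(\lambda_j)\le\log(1+s_j/2)+1+(\lambda_j-1)_+s_j\le(\log\rho s_j)_++\log(e/\rho)+(\lambda_j-1)_+s_j .$$
So $\Psi_J(D)\le A+B+\Delta+r\log(e/\rho)$, and the claim follows from $r\le4\|J\|_F^2$. ∎

### 3.4 From a Diagonal Shift to the Partition Function

**Proposition 9.** *Let $\Gamma\ge1$, $\|J\|\le\Lambda$ and $\|J\|_F^2\le\Gamma$. Given a diagonal $D\succeq0$ with $\Psi_J(D)\le\Gamma$, one can estimate $Z(J,h)$ within a factor $1+\varepsilon$, for every field $h$, in time $\mathrm{poly}(n,1/\varepsilon)\,e^{O(\Gamma(\tau+\log\Lambda))}$.*

*Proof.* At most $2\Gamma$ spins have $D_{ii}>1$. We enumerate their assignments, which only changes the field on the other spins and multiplies the weights by a known constant. By eigenvalue interlacing, the restricted matrices still satisfy the hypotheses. So assume $D\preceq I$. Then $M:=J-D$ has $\|M\|_F^2\le3\Gamma$.

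**Splitting the matrix.** At most $12\Gamma$ eigenvalues $\lambda$ of $M$ exceed $\frac12$, and each satisfies $\log\frac1{\max(1-\lambda,\eta)}\le f(\lambda)+2$. Therefore
$$\sum_{\lambda>1/2}\log\frac1{\max(1-\lambda,\eta)}\le25\Gamma. \tag{9}$$
Write $M=M_0+WW^\top$, where $WW^\top$ is the spectral part above $1-\eta$. Then $\|W\|^2\le\Lambda$, and by (9), $W$ has $d\le25\Gamma/\log(1/\eta)$ columns.

Let $D_0:=-\operatorname{diag}M_0=D+\operatorname{diag}(WW^\top)\succeq0$ and $J_0:=M_0+D_0$. Both have squared Frobenius norm at most $3\Gamma$, and $J_0$ has zero diagonal. Proposition 5 and (9) give, with $z=x-m$,
$$\log\mathbb E_{Q_m}e^{z^\top J_0z/2}\le21\Gamma\qquad\text{for every }m\in[-1,1]^n. \tag{10}$$
Taking some $m_i=\pm1$ shows that (10) also holds for every principal submatrix of $J_0$.

**A crude estimate for $J_0$.** Fix any field $h'$, and let $H(x):=\frac12x^\top J_0x+h'\cdot x$. Start from $\theta=h'$ and maintain $m=\tanh\theta$. Sweep through the coordinates repeatedly, setting $\theta_i\leftarrow h'_i+(J_0m)_i$.

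Each update increases $H(m)-\sum_i\mathrm{kl}(m_i\|0)$ by $\mathrm{kl}(m_i^{\rm old}\|m_i^{\rm new})\ge\frac12(m_i^{\rm old}-m_i^{\rm new})^2$. The total increase is at most $n\|J_0\|$, because the starting point maximizes all of this objective except the quadratic term.

If a sweep moves $m$ by distance $t$, the residual $r:=h'+J_0m-\theta$ satisfies $\|r\|_1\le n\|J_0\|t$ afterwards. So $\|r\|_1\le1$ within $\mathrm{poly}(n,\Gamma)$ sweeps. Expanding $H$ around $m$,
$$Z(J_0,h')=e^{H(m)-\theta\cdot m}\prod_i(2\cosh\theta_i)\cdot\mathbb E_{Q_m}e^{z^\top J_0z/2+r\cdot z}.$$
By Jensen's inequality and (10), the expectation lies in $[1,e^{21\Gamma+2}]$. The other factors are explicit.

**A crude estimate for $J$.** On the cube, $x^\top Jx$ equals $x^\top J_0x+|W^\top x|^2$ plus a known constant. Let $\mathcal Y:=\{y\in\mathbb Z^d:\|y\|_\infty\le\sqrt{\Lambda n}+1\}$. For $u=W^\top x$,
$$e^{-|u|^2/2}\sum_{y\in\mathcal Y}e^{u\cdot y-|y|^2/2}=\sum_{y\in\mathcal Y}e^{-|y-u|^2/2}\in[e^{-d/8},4^d].$$
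Summing the crude estimates of $e^{-|y|^2/2}Z(J_0,h+Wy)$ over $\mathcal Y$ thus determines $Z(J,h)$ within a factor $R=e^{O(\Gamma)}$. The number of terms is at most $(5\sqrt{\Lambda n})^d=e^{O(\Gamma(\tau+\log\Lambda))}$.

The same deterministic procedure works after fixing any prefix $p$ of the spins. If $Z_p$ is the total weight of the extensions of $p$, we obtain $\hat Z_p\in[Z_p/R,Z_p]$. For complete assignments we use the exact weight.

**Boosting.** Following [SJ89], run the lazy random walk on the tree of prefixes, with conductance $\hat Z_p$ on the edge from $p$ to its parent. The conductances sum to at most $nZ(J,h)$. At stationarity, the root has mass at least $1/(2nR)$. The leaves have total mass at least $1/(2n)$, distributed according to the Ising model.

The weighted degrees in the subtree of $p$ sum to at most $2nZ_p\le2nR\hat Z_p$. Cauchy–Schwarz along paths to the root then bounds the relaxation time by $4n^2R$. So we can sample approximately from the model, and from its conditionals on prefixes, in $\mathrm{poly}(n,R,\log(1/\varepsilon))$ steps. Successively estimating the marginal of each spin and fixing its likelier value gives $Z(J,h)$ [JVV86]. ∎

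### 3.5 Proof of Theorem 1

By Proposition 6, after rescaling $\varepsilon$ by a constant, it suffices to achieve additive error $\varepsilon$. Let $\Gamma:=C\Lambda^7L$ with $C$ large, and compute $S$ and $J'$ as in Section 3.2.

Minimize $\Psi_{J'}$ to additive error $1$ over the box $0\le D_{ii}\le\Gamma+1$. The function is convex and its partial derivatives have magnitude at most $1+n^2$, so projected gradient descent takes time $\mathrm{poly}(n,\Gamma)$. Say that the instance *passes* if $\|J'\|_F^2\le\Gamma$ and the value found is at most $\Gamma$.

By Propositions 7 and 8, every instance with overlap at least $\varepsilon$ passes. If the instance does not pass, output $1$.

If it passes, apply Proposition 9 to each of the at most $2^k$ assignments to $S$. This gives $Z(J,h)$ within a factor $1+\varepsilon/3$, and hence every $P(x)$ within that factor. Now estimate $d_{\rm TV}(P,Q)=1-\mathbb E_Q\min(1,P/Q)$ from $O(\varepsilon^{-2})$ samples of $Q$. The running time is
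$$\mathrm{poly}(n,1/\varepsilon)\,e^{O(\Gamma(\tau+\log\Lambda))}\le\mathrm{poly}(n)\,(2/\varepsilon)^{O(\Lambda^8\tau)}. \qquad ∎$$

### 3.6 Proof of Theorem 2

We use the following weak form of the polynomial Littlewood–Offord theorem.

**Theorem 10** ([MNV16])**.** *Suppose that a multilinear quadratic polynomial has $r$ variable-disjoint quadratic monomials with coefficients of magnitude at least $1$. On uniformly random signs, it lies in any given interval of length one with probability at most $Cr^{-c}$.*

Process the pairs $\{i,j\}$ in any order. Give each the largest weight $y_{ij}\le J_{ij}^2$ that keeps the total weight at every spin at most $1$. Let $\kappa$ be the sum of all weights, and let $S_0$ be the set of spins with total weight $1$. Then $|S_0|\le2\kappa$, and $J$ restricted to the complement of $S_0$ has squared Frobenius norm at most $2\kappa$.

**Claim 11.** $\mathrm{ov}(P,Q)\le C\kappa^{-c}$.

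*Proof.* We may assume that $\kappa$ is large. Let $r:=\lfloor\kappa^{1/6}\rfloor$ and generate $x\sim Q$ as follows. Independently for each $i$, with probability $\frac12$ draw $x_i$ with mean $2a_i$. Otherwise give $i$ a uniform label $l\in[2r]$ and put $x_i=\xi_i\sigma_l$. All $\xi_i$ and $\sigma_l$ are independent uniform signs.

For $l\in[r]$, the total weight of the pairs labelled $\{2l-1,2l\}$ has mean $\kappa/(8r^2)$ and variance at most $2\kappa$. By Chebyshev's inequality, all $r$ totals are at least $4$ with probability $1-O(1/r)$.

Fix such a labelling and view $Y:=\log(P(x)/Q(x))$ as a polynomial in $\sigma$. The coefficients of the monomials $\sigma_{2l-1}\sigma_{2l}$ are independent quadratic forms in $\xi$, each with second moment at least $4$. By (2), with probability $1-O(1/r)$, at least $cr$ of them have magnitude at least $1$. By Theorem 10, $Y$ lies in any given unit interval with probability at most $q=C\kappa^{-c}$.

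Since $\mathbb E_Qe^Y=1$, Markov's inequality gives $\mathrm{ov}(P,Q)=\mathbb E_Q\min(1,e^Y)\le2e^{-t}+(2t+1)q$ for every $t>0$. Take $t=\log(1/q)$. ∎

Again it suffices to achieve additive error $\varepsilon$. If Claim 11 bounds the overlap by less than $\varepsilon$, output $1$. Otherwise $\kappa\le\mathrm{poly}(1/\varepsilon)$. For each assignment to $S_0$, run the test of Section 3.5 with accuracy $\varepsilon/2$ and $\Lambda=1+\sqrt{2\kappa}$. If none passes, Observation 4 justifies the output $1$.

If one passes, with set $S$, then Proposition 9 applies outside $S_0\cup S$ for every field. Enumerate the assignments to $S_0\cup S$ to estimate $Z(J,h)$, and finish as before. The time is $\mathrm{poly}(n)\,2^{\tau\cdot\mathrm{poly}(1/\varepsilon)}$. ∎

## 4 Hardness for Biased Product Distributions

Fix $k\ge2$ and a graph on $[N]$ with at least one edge, where $N$ is large in terms of $k$. In this section $a\in[1/N,1/2]$ is a scalar, and $Q$ denotes the product distribution with all means $a$ on the relevant spins. The exponents in $N^{O(1)}$ do not depend on $k$.

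### 4.1 Reducing Clique to a Nearly Critical Partition Function

Parameterized hardness of low-dimensional quadratic optimization is known in several forms; see, for example, [KKW15, Her26]. We need a version with spectral norm barely above $1$.

**Proposition 12.** *In time $N^{O(1)}$, one can construct a function $H_-(w)=\frac12|W^\top w|^2+(\text{an affine function})$ on $N^{O(1)}$ spins, with coefficients of magnitude $N^{O(1)}$, such that:*

1. *$W$ has $k$ columns and $\|W\|^2\le1+a^2/6$;*
2. *$Z_-:=\sum_we^{H_-(w)}$ is at least $e^{N^2}$ if the graph has a $k$-clique, and at most $e^{-N^2}$ otherwise.*

*Proof.* Let $T_l:=[N]$ for $l\in[k]$, and let $T_{ll'}:=\{u+Nu':u\text{ is adjacent to }u'\}$ for $l<l'$. The equations $t_{ll'}=t_l+Nt_{l'}$ define a $k$-dimensional subspace $\mathcal V$. It meets the product of all the sets $T_j$ exactly when there is a $k$-clique. Integer points outside $\mathcal V$ have squared distance at least $1/(N^2+2)$ from it.

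For each set $T_j=\{\gamma_0<\dots<\gamma_p\}$, introduce $p$ bits $\zeta_i\in\{0,1\}$ and put
$$t_j:=\gamma_0+\sum_i\zeta_i(\gamma_i-\gamma_{i-1}),\qquad q_j:=\gamma_0^2+\sum_i\zeta_i(\gamma_i^2-\gamma_{i-1}^2).$$
The number $q_j-\gamma_0^2$ is the integral of $2s\,ds$ over the selected intervals $[\gamma_{i-1},\gamma_i]$. So the integer $q_j-t_j^2$ is nonnegative, and it vanishes exactly when these intervals form an initial segment. The initial segments produce exactly the values $t_j\in T_j$.

With $\Pi$ the orthogonal projection onto $\mathcal V$, set
$$F:=|\Pi t|^2-\sum_jq_j=-\operatorname{dist}(t,\mathcal V)^2-\sum_j(q_j-t_j^2).$$
Its maximum is $0$ if there is a clique, and at most $-1/(N^2+2)$ otherwise. There are $m\le N^3$ bits. For $G:=3N^3(N^2+2)F+N^3$, the sum of $e^G$ is accordingly at least $e^{N^3}$ or at most $e^{-N^3}$. In the spins $\xi=2\zeta-1$, we have $G=\frac12|U^\top\xi|^2+G_1(\xi)$, where $U$ has $k$ columns and $G_1$ is affine.

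To reduce the norm, let $\kappa:=a^2/(6+6\|U\|^2)$, and add $k$ groups of $n_1:=1+\lceil(m\|U\|^2/\kappa)^2\rceil$ spins each. Let $w$ denote all the spins, and let $\Sigma\in\mathbb R^k$ list the group sums. Define
$$W^\top w:=\sqrt\kappa\,U^\top\xi+\sqrt{(1-\kappa)/n_1}\;\Sigma .$$
Then $W^\top W=\kappa U^\top U+(1-\kappa)I$, which proves item 1.

Fix $\xi$ and put $u:=U^\top\xi$. The average of $e^{|W^\top w|^2/2}$ over the new spins equals $\mathbb Ee^{\varphi(y)}$, where $y\sim N(0,I_k)$ and
$$\varphi(y):=\sqrt\kappa\,u\cdot y+n_1\sum_l\log\cosh\big(y_l\sqrt{(1-\kappa)/n_1}\big).$$
Since $\log\cosh t\le t^2/2$, this average is at most $\kappa^{-k/2}e^{|u|^2/2}$.

For a lower bound, shift the Gaussian to $y_0:=u/\sqrt\kappa$, and use Jensen's inequality and the convexity of $\varphi$. As $\log\cosh t\ge t^2/2-t^4/12$, the average is at least
$$e^{\varphi(y_0)-|y_0|^2/2}\ge e^{|u|^2/2-|u|^4/(12\kappa^2n_1)}\ge e^{|u|^2/2-1}.$$
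Thus $H_-:=\frac12|W^\top w|^2+G_1(\xi)-kn_1\log2$ satisfies item 2. ∎

### 4.2 Reducing the Partition Function to TV Distance

**Proposition 13.** *There is an absolute integer $c_0$ such that one can construct, in time $N^{O(1)}$, an Ising model $P$ on $N^{c_0}$ spins with $\|J\|\le2$ and the following property. If the graph has a $k$-clique, then $\mathrm{ov}(P,Q)\le e^{-N}$. Otherwise $\mathrm{ov}(P,Q)\ge a^{Ck}$.*

*Proof.* Put $\beta:=\operatorname{artanh}(a)/a\in[1+a^2/3,\,1.1]$. Regard $\mathrm{kl}(t\|0)=\sum_{j\ge1}t^{2j}/(2j(2j-1))$ as a function of $t^2$. Its derivative at $a^2$ is $\beta/2$, and its second derivative is at least $1/6$. Hence
$$\mathrm{kl}(t\|a)-\tfrac\beta2(t-a)^2=\mathrm{kl}(t\|0)-\mathrm{kl}(a\|0)-\tfrac\beta2(t^2-a^2)\ge\tfrac1{12}(t^2-a^2)^2. \tag{11}$$
By duality, $\mathbb E_Qe^{t(w_i-a)}\le e^{t^2/(2\beta)}$, which is the inequality of [KS98].

**The phase near $Q$.** Define $H_+(w):=\log Q(w)+\frac12|W^\top(w-a\mathbf 1)|^2$. Linearizing the square with a Gaussian, as above, gives
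$$Z_+:=\sum_we^{H_+(w)}\le\det(I-W^\top W/\beta)^{-1/2}\le(3/a)^k. \tag{12}$$
The difference $\ell:=H_--H_+$ is affine. Fix a bound $R\ge2$ on $|\ell|$ over the cube, with $R=N^{O(1)}$.

**The switch.** Add $n_2\ge N^4R^2$ spins $s$, bringing the total to $N^{c_0}$, and write $\bar s$ for their average. Put
$$\chi(s):=Q(s)\,e^{n_2\beta(\bar s-a)^2/2},\qquad P(s,w):=\frac1Z\,\chi(s)\exp\Big(H_+(w)+\frac{a-\bar s}{2a}\,\ell(w)\Big).$$
Since $\chi(s)\propto e^{n_2\beta\bar s^2/2}$, we have $\chi(s)=\chi(-s)$.

The distribution $P$ is an Ising model. The interaction blocks within $w$ and within $s$ are positive semidefinite with norm at most $1.1$, and this norm bound survives removal of the diagonal. The block between them has norm at most $R/(2a\sqrt{n_2})\le1/N$. So $\|J\|\le2$.

Write $\Delta(t):=\big||t|-a\big|$. The exponent in $P$ is within $R\Delta(\bar s)/(2a)$ of $H_+(w)$ when $\bar s\ge0$, and within the same amount of $H_-(w)$ when $\bar s<0$. By Hoeffding's inequality, the event $\mathcal G:=\{|\bar s-a|\le a/R\}$ satisfies $Q(\mathcal G^c)\le2e^{-N^2/2}$.

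**If there is a clique.** Comparing $\mathcal G$ with its image under $s\mapsto-s$ gives $P(\mathcal G)\le eZ_+/Z_-$. By (12), $\mathrm{ov}(P,Q)\le P(\mathcal G)+Q(\mathcal G^c)\le e^{-N}$.

**If there is no clique.** We have $Q(\bar s=t)\le e^{-n_2\mathrm{kl}(t\|a)}$, and Stirling's formula gives an extra factor $C/\sqrt{n_2}$ when $|t|\le\frac34$. By (11), the total $\chi$-weight of $\{\bar s=t\}$ is at most $e^{-n_2a^2\Delta(t)^2/12}$, with the same extra factor. Also
$$\frac{R\Delta(t)}{2a}\le\frac{n_2a^2\Delta(t)^2}{24}+\frac{3R^2}{2n_2a^4}\le\frac{n_2a^2\Delta(t)^2}{24}+\frac32 .$$
The possible values of $t$ are spaced $2/n_2$ apart. Summing over them,
$$Z\le C(Z_++Z_-)\Big(\frac1{\sqrt{n_2}}\sum_te^{-n_2a^2\Delta(t)^2/24}+(n_2+1)e^{-n_2a^2/384}\Big)\le\frac Ca\Big(\frac3a\Big)^k .$$
On $\mathcal G$ we have $P(s,w)\ge e^{-1/2}Q(s,w)/Z$. Hence $\mathrm{ov}(P,Q)\ge ca(a/3)^k\ge a^{Ck}$. ∎

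### 4.3 Proof of Theorem 3

The standard reduction to Clique [CHKX06] shows the following under rETH: there is no constant $c$ such that, for every fixed $k$, a bounded-error algorithm solves $k$-Clique on $N$ vertices in time $O(N^c)$.

Fix $k$, and set $n:=N^{c_0}$ and $a:=\alpha(n)=n^{-1/\tau(n)}$. Since $\tau(n)\to\infty$, we have $a\ge1/N$ for large $N$, so Proposition 13 applies. Rounding the parameters of $P$ to $O(\log n)$ bits changes the overlap by a factor of at most $2$. An estimate with additive error $\varepsilon=a^{Ck}/8$ therefore decides whether there is a $k$-clique.

For this $\varepsilon$ and fixed $k$, we have $(2/\varepsilon)^{o(\tau(n))}=n^{o(1)}$. If $\alpha$ is constant, then $\varepsilon$ does not depend on $N$. Either running time in Theorem 3 would thus solve $k$-Clique in polynomial time with an exponent independent of $k$, contradicting rETH. ∎

## 5 Discussion

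For Ising models of bounded spectral norm, Theorems 1 and 3 identify the exponent of $1/\varepsilon$ as $\Theta(\log n/\log(1/\alpha))$ under rETH. For unrestricted Ising models, Theorems 2 and 3 still separate fair from biased coins. Time $F(\varepsilon)\,\mathrm{poly}(n)$ is achievable for the uniform distribution and, under rETH, for no fixed bias in $(0,\frac12]$.

We have not obtained an FPRAS for the distance to the uniform distribution without a norm bound. Large negative eigenvalues can enforce subset-sum constraints, which the mean-field estimate does not capture. Does such an FPRAS exist? It is also open whether Theorem 1 can be derandomized, and what the right exponent is when $Q$ is a mixture of product distributions.
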